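# How Many Spikes Can Gaussian Discriminant Analysis Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

Improved versions of linear discriminant analysis (LDA) for spiked covariance matrices tune a few eigenvalue weights to minimize the limiting misclassification rate. We ask when a data-driven rule can match a much stronger benchmark: the best of *all* classifiers invariant under rigid motions, selected with knowledge of the true parameters. We consider two Gaussian classes with a common covariance matrix $\Sigma$, comparable training sizes and bounded Mahalanobis distance. For $n$ training samples we define an effective number of spikes $r_n(\Sigma)\le n$, and we construct a closed-form, nonlinear classifier with no tuning parameter. Its error exceeds that of the invariant oracle by at most $C\sqrt{r/n}\,\log(en/r)$, where $r=\max\{r_n(\Sigma),\sqrt n\}$, for every dimension and every $\Sigma$. For balanced classes we prove a worst-case lower bound $c\sqrt{r/n}$ for all classifiers. In that setting the oracle can therefore be matched uniformly over spiked models if and only if the number of spikes is $o(n)$. It can be matched uniformly over condition numbers at most $\kappa$ if and only if $\log\kappa=o(\sqrt n)$. For fixed $\kappa\ge e$, the minimax regret is $n^{-1/4}$ up to a logarithmic factor.

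**Keywords:** Linear Discriminant Analysis, Spiked Covariance Models, High-Dimensional Data, Invariance, Oracle Inequalities.

## 1. Introduction

When the number of features $p$ is not small compared with the sample size $n$, the performance of LDA depends strongly on how the sample covariance matrix is corrected. Sifaou, Kammoun and Alouini (2020) argued that the correction should target the misclassification rate itself. In the spiked model they attach one weight to each leading sample eigenvector and find the best weights in closed form. The resulting classifier, OII-LDA, needs no grid search. Its analysis requires a fixed ratio $p/n$ and a fixed number of distinct, bounded spikes above the detection threshold.

That work raises two questions. First, its optimality holds within a family having one parameter per spike, while its experiments also compare with support vector machines (SVM) and nearest neighbors (KNN). Can a closed-form rule be guaranteed to do as well as all such competitors? Second, each spike brings a weight that must be learned. How many spikes can be afforded, and what plays the role of their number for a general covariance matrix?

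The closest later results optimize over prescribed families of spectral filters. Li et al. (2022) and Zhang et al. (2025) study other corrections of spiked eigenvalues. Building on Dobriban and Wager (2018), Lolas (2020) optimizes a general shrinkage function for LDA, with proportional dimensions and an isotropic random mean. In regression, Lu, Goodhill and Hu (2026) approach the best analytic filter from data in the proportional regime, and Stark, Köstenberger and Dörnemann (2026) determine when ridge is the best continuous filter. Cheng (2026) gives a dimension-free analysis of spectral filters. Dang, Patil and Rinaldo (2026) obtain instance-optimal rates among filters under measurement error.

Asymptotic optimality among all equivariant procedures is known for regression with isotropic design (Dicker, 2016), and for certain covariance losses (Ledoit and Péché, 2011; Donoho, Gavish and Johnstone, 2018). In covariance estimation, equivariance by itself forces the estimator to keep the sample eigenvectors. Classification has no such reduction, because an invariant classifier may be an arbitrary function of all pairwise distances.

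In this paper we answer both questions for Gaussian classes with common covariance, comparable sizes and bounded Mahalanobis distance. We propose *band discriminant analysis* (BDA). It groups the eigenvectors of the Gram matrix into narrow spectral bands and measures how each candidate label vector is distributed among them. We show that its score approximates the exact invariant log-likelihood ratio, with an error controlled by an effective number of spikes. No condition is placed on the dimension, on the sizes or gaps of the eigenvalues, or on the direction of the mean difference. For balanced classes we then show that, in the worst case, no classifier can improve the bound by more than a logarithm. This gives the two exact thresholds stated in the abstract. To our knowledge, both the oracle inequality and the thresholds are new.

Several ingredients have antecedents. Competing with an invariant oracle goes back to Robbins (1951). The gradient of our score is a form of blockwise Stein shrinkage (see Cavalier and Tsybakov, 2001). Learning a spectral transform of a kernel matrix from labels appears in Zhu et al. (2004). Our second-variation argument is related to Brockett's (1991) study of trace functions on the orthogonal group.

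Section 2 defines the benchmark. Section 3 presents the classifier and the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We set $\langle A,B\rangle=\operatorname{tr}A^TB$ and $[A,B]=AB-BA$. The standard normal distribution function is $\Phi$.

## 2. Linear Discriminant Analysis and the Invariant Oracle

The training sample $x_1,\dots,x_n\in\mathbb R^p$ consists of independent observations with known labels. Of these, $n_i$ come from class $\mathcal C_i$, whose law is $\mathcal N(\mu_i,\Sigma)$, $i=0,1$. The matrix $\Sigma$ has eigenvalues $\tau_1\ge\dots\ge\tau_p>0$. An independent test point $x$ comes from $\mathcal C_i$ with known probability $\pi_i>0$. We put
$$\mu=\mu_0-\mu_1,\qquad \Delta^2=\mu^T\Sigma^{-1}\mu .$$
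The misclassification rate $\epsilon$ of a classifier is averaged over both the training sample and the test point.

Plug-in versions of LDA choose $\mathcal C_0$ when
$$\Big(x-\frac{\bar x_0+\bar x_1}2\Big)^T\hat C^{-1}(\bar x_0-\bar x_1)$$
exceeds a threshold. Here $\bar x_i$ are the class means and $\hat C$ is built from the pooled covariance matrix $\hat\Sigma$. The spiked model with $r$ spikes is
$$\Sigma=\sigma^2\Big(I_p+\sum_{j=1}^r\lambda_jv_jv_j^T\Big),\tag{1}$$
with $\lambda_j>0$ and orthonormal $v_j$. For this model, OII-LDA takes $\hat C^{-1}=\sigma^{-2}(I_p+\sum_{j\le r}w_ju_ju_j^T)$, where the $u_j$ are the leading eigenvectors of $\hat\Sigma$.

A possibly randomized classifier is *invariant* if its decision does not change when one map $z\mapsto Rz+z_0$, with $R$ orthogonal, is applied to all $n+1$ points. Examples are LDA, regularized LDA, OII-LDA, eigenvalue-shrinkage plug-ins, linear and Gaussian-kernel SVM with an intercept, and KNN. Their hyperparameters may be cross-validated or set to their best possible values. Methods that select coordinates are not invariant.

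Fix an $n\times(n+1)$ matrix $O$ whose rows are orthonormal and orthogonal to the all-ones vector. Define the centered Gram matrix
$$K=XX^T,\qquad X=O\,[x_1,\dots,x_n,x]^T .$$
Two configurations have the same $K$ exactly when they differ by a rigid motion. The invariant classifiers are therefore the functions of $K$. Let $Q_i$ be the law of $K$ when $x\in\mathcal C_i$. The smallest error of an invariant classifier is
$$\epsilon^\star=\int\min\{\pi_0\,dQ_0,\ \pi_1\,dQ_1\}.$$
It is attained by the sign of the oracle score
$$W^\star=\log\frac{dQ_0}{dQ_1}(K)-\log\frac{\pi_1}{\pi_0}.$$
This score depends on the unknown $(\mu,\Sigma)$ through integrals over the orthogonal group. We call $\epsilon-\epsilon^\star$ the *regret*.

## 3. Band Discriminant Analysis

### 3.1. Proposed classifier

Let $k_1\ge\dots\ge k_n$ be the eigenvalues of $K$, and let $M=\lceil\sqrt n\rceil$. For $b\in\mathbb Z$, *band* $b$ is the span of the eigenvectors for which $k_j>k_n$ and
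$$\lfloor M\log(k_j-k_n)\rfloor=b .$$
The eigenspace of $k_n$ forms one more band, the *bottom band*. For each nonzero band, let $\Pi_b$ be its orthogonal projector and $d_b$ its dimension.

Let $e_i\in\{0,1\}^{n+1}$ indicate the members of $\mathcal C_0$ when $x$ is tentatively placed in $\mathcal C_i$, and set $y_i=\sqrt n\,Oe_i/\|Oe_i\|$. The BDA score is
$$W^{\rm BDA}=\frac12\sum_b d_b\log\frac{1+\|\Pi_by_1\|^2}{1+\|\Pi_by_0\|^2}-\log\frac{\pi_1}{\pi_0},\tag{2}$$
where the sum includes the bottom band. We assign $x$ to $\mathcal C_0$ when this score is positive.

The score does not depend on the choice of $O$, and it needs no estimate of a rank or a noise level. It is not linear in $x$, and it uses one $n\times n$ eigendecomposition per test point. For $p<n$, the bottom band contributes a regularized multiple of the classical likelihood-ratio criterion (Anderson, 2003, Chapter 6).

### 3.2. Comparison with the oracle

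Call each interval $[e^l,e^{l+1})$, $l\in\mathbb Z$, a *level*. The *effective number of spikes* is
$$r_n(\Sigma)=\sum_{l\in\mathbb Z}\min\Big\{\#\{j\le\min(n,p):e^l\le\tau_j<e^{l+1}\},\ \sqrt n\Big\}.\tag{3}$$
A level counts at most $\sqrt n$ times, reflecting the fact that $n$ observations resolve variances only to relative precision $n^{-1/2}$. Always $r_n(\Sigma)\le n$. In addition,
$$r_n(\Sigma)\le r+\sqrt n\ \text{ under (1)},\qquad r_n(\Sigma)\le\sqrt n\Big(2+\log\frac{\tau_1}{\tau_{\min(n,p)}}\Big)\ \text{ for every }\Sigma.\tag{4}$$

**Assumption 1** *For fixed constants $\eta>0$ and $\Delta_0\ge1$:*

*(i) $\min(n_0,n_1)\ge\eta n$;*

*(ii) $\Delta\le\Delta_0$.*

From now on, $C$ and $c$ denote positive constants that depend only on $\eta$ and $\Delta_0$.

**Theorem 1** *Under Assumption 1, let $n\ge C$, let $p$ and $\Sigma$ be arbitrary, and put $r=\max\{r_n(\Sigma),\sqrt n\}$. Then*
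$$\max_{i=0,1}\ \mathbb E_{Q_i}\big|W^{\rm BDA}-W^\star\big|\le C\sqrt{\frac rn}\,\log\frac{en}r\tag{5}$$
*and*
$$0\le\epsilon^{\rm BDA}-\epsilon^\star\le C\sqrt{\frac rn}\,\log\frac{en}r .\tag{6}$$

**Proof** See Appendix A. ■

**Remark 1** Inequality (5) says that BDA recovers the oracle's log-odds as well as its error rate. The proof uses no limiting spectral distribution. It rests on two properties of the log-likelihood of $K$, viewed as a function of $K$ and the label vector. This function is invariant under simultaneous rotations, and its Hessian has a lower bound that does not involve $p$. Together these force the likelihood to depend on the labels essentially only through the norms $\|\Pi_by\|$.

### 3.3. Limits of adaptation

The dependence on $r$ cannot be avoided, even by a classifier that knows $\Sigma$ and is not invariant.

**Theorem 2** *There are absolute constants $C_\star,q_\star,c_\star>0$ with the following property. Let $n_0=n_1=n/2$ and $\pi_0=\pi_1=1/2$. Let $q$ be an integer with $q_\star\le q\le n/8$, and let*
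$$\Sigma_q=\operatorname{diag}\big(e^{-C_\star j/\sqrt n}\big)_{j=1}^q .$$
*For $\Sigma=\Sigma_q$ and every classifier, there are means with $\Delta\le1$ for which*
$$\epsilon-\epsilon^\star\ge c_\star\sqrt{q/n}.$$
*In each dimension $p>q$, the same holds for the $q$-spike matrix $\Sigma=\Sigma_q\oplus\sigma^2I_{p-q}$ when $\sigma$ is small enough.*

**Proof** See Appendix D. ■

For a set $\mathcal S$ of covariance matrices of unrestricted dimension, define the minimax regret
$$\mathcal R_n(\mathcal S)=\inf_{\text{classifiers}}\ \sup_{\Sigma\in\mathcal S,\ \Delta\le\Delta_0}(\epsilon-\epsilon^\star).$$

**Corollary 3** *Let $n_0=n_1$, $\pi_0=\pi_1$ and $n\ge C$. Let $\mathcal S$ be one of the following sets:*

*(a) the matrices with $r_n(\Sigma)\le r$, where $\sqrt n\le r\le n$;*

*(b) the matrices (1) with at most $r$ spikes, where $\sqrt n\le r\le n$;*

*(c) the matrices with condition number at most $\kappa$, where $\kappa\ge e$; in this case put $r=\min\{n,\sqrt n\log\kappa\}$.*

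*Then*
$$c\sqrt{r/n}\le\mathcal R_n(\mathcal S)\le C\sqrt{r/n}\,\log(en/r),$$
*and BDA achieves the upper bound. In particular, $\mathcal R_n(\mathcal S)\to0$ if and only if $r=o(n)$. In case (c) this means $\log\kappa=o(\sqrt n)$.*

**Proof** By (4), $r_n(\Sigma)\le3r$ on each set, so Theorem 1 gives the upper bound. With $q=\lfloor r/\max(8,C_\star)\rfloor$, the matrix $\Sigma_q$ belongs to each set, so Theorem 2 gives the lower bound. Finally, $\sqrt u\log(e/u)\to0$ as $u\to0$. ■

## 4. Examples

Assumption 1 is in force throughout this section.

**Spiked covariance.** Suppose that (1) holds with at most $\sqrt n$ spikes. Then
$$\epsilon^{\rm BDA}\le\epsilon+Cn^{-1/4}\log n$$
for the error $\epsilon$ of every invariant classifier, including OII-LDA and optimally tuned SVM and KNN. The spikes may be repeated, unbounded or below the detection threshold.

**Power-law spectra.** If $\tau_j=j^{-\beta}$ with $\beta>0$ fixed, then (4) gives regret $O(n^{-1/4}\log^{3/2}n)$, uniformly in $p$.

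**Stretched exponential spectra.** If $\tau_j=\exp(-j^\beta)$ with $0<\beta<1/2$, the regret is $O(n^{\beta/2-1/4}\log n)$, again uniformly in $p$.

## 5. Conclusion

For Gaussian classes with common covariance, comparable sizes and bounded Mahalanobis distance, one closed-form rule matches every invariant classifier whenever the effective number of spikes is $o(n)$. For balanced classes this range cannot be enlarged, and the worst-case rate is optimal up to one logarithm. Spiked matrices with relative eigenvalue gaps of order $n^{-1/2}$ give the lower bound. We have not determined whether the logarithm is needed, or whether a rule linear in the test point can satisfy (6). The constants have not been optimized, and we make no claim about performance at small sample sizes.

## Appendix A. Proof of Theorem 1

The symbol $\Gamma$ denotes a random variable $\ge1$, possibly changing from line to line, such that $\mathbb E\Gamma^k\le C_k$ for each $k$ and all $n\ge C_k$. Here $C_k$ depends only on $k$ and $\Delta_0$. Such variables are stable under sums, products, conditional expectations and deterministic convex combinations.

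We use two facts about a $k\times q$ standard Gaussian matrix with $k\le q$.

- **(G1)** With probability at least $1-2e^{-u^2/2}$, all singular values are within $\sqrt k+u$ of $\sqrt q$ (Davidson and Szarek, 2001).
- **(G2)** If $k\ge2$, $q\ge k+4$ and $u\ge1$, the least singular value is below $(q-k+1)/(eu\sqrt q)$ with probability at most $u^{-(q-k+1)}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4).

### A.1. Canonical model

By invariance we may take $\Sigma$ diagonal. Put $m=n^{-1/2}\|Oe_0\|\,\Sigma^{-1/2}\mu$, so that $\|m\|\le\Delta_0$. For $y\in\mathbb R^n$, let $\mathbb P_y$ be the model
$$X=V\Sigma^{1/2},\qquad V=ym^T+Z,\qquad K=XX^T,$$
where $Z$ is an $n\times p$ standard Gaussian matrix. Then $Q_0$ corresponds to $y_0$, and $Q_1$ corresponds to $y_1'=y_1\|Oe_1\|/\|Oe_0\|$.

The numbers $\|Oe_0\|^2=(n_0+1)n_1/(n+1)$ and $\|Oe_1\|^2=n_0(n_1+1)/(n+1)$ are at least $\eta n/2$ and differ by at most one. Since $\|Oe_0-Oe_1\|\le1$,
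$$\|y_0-y_1\|\le C,\qquad\|y_1'-y_1\|\le C/\sqrt n.\tag{7}$$

For $p\ge n$, the matrix $K$ has Lebesgue density (Muirhead, 1982)
$$f(XX^T,y)\propto\det(XX^T)^{\nu/2}\int\exp\Big(-\tfrac12\|XR\Sigma^{-1/2}-ym^T\|_F^2\Big)\,dR,\tag{8}$$
where $\nu=p-n-1$ and $dR$ is Haar measure on the $p\times p$ orthogonal matrices. For $p<n$, we omit the determinant and set $\nu=0$. Then (8) is the density with respect to the image of Lebesgue measure under $X\mapsto XX^T$.

Put $\psi=\log f$. For every orthogonal $n\times n$ matrix $R$,
$$\psi(RKR^T,Ry)=\psi(K,y).\tag{9}$$
Differentiation and Jensen's inequality give, for $k\ge1$,
$$g:=\nabla_y\psi=\mathbb E_y[Zm\mid K],\qquad\mathbb E_y\Big(\frac{f(K,y')}{f(K,y)}\Big)^k\le e^{k^2\Delta_0^2\|y-y'\|^2/2}.\tag{10}$$
Finally, define
$$\rho_b=\|\Pi_by\|,\qquad\ell(y)=-\frac12\sum_bd_b\log(1+\rho_b^2).$$
Then $W^{\rm BDA}=\ell(y_0)-\ell(y_1)-\log(\pi_1/\pi_0)$.

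### A.2. Three lemmas

Here and in Section A.3 we work under $\mathbb P_y$ with $\|y\|^2=n$. Let $\hat n_l$ be the number of differences $k_j-k_n$ in level $l$, and put
$$\hat r=1+\sum_l\min(\hat n_l,\sqrt n)\le n .$$
Each level consists of $M$ consecutive bands, so there are at most $2\hat r$ nonzero bands. Call a level *sparse* if $\hat n_l<\sqrt n$ and *dense* otherwise. There are at most $\hat r/\sqrt n$ dense levels. The projector $\Pi_{\rm sp}$ onto the eigenvectors of the sparse levels has rank at most $\hat r$.

**Lemma 4** *There is $s=s(K)\le k_n$ for which the following holds almost surely, with a single $\Gamma$. Let $L>0$ and $h\in\mathbb R^n$. Let $E$ be symmetric, with range in the span of the eigenvectors having $k_j-s\ge L$. Then*
$$|\partial_E\psi|\le\frac{\Gamma n\|E\|_*}{L},\qquad\frac{d^2}{dt^2}\psi(K+tE,y+th)\Big|_{t=0}\ge-\Gamma\Big(\frac{n\|E\|_*^2}{L^2}+\|h\|^2\Big),$$
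*where $\partial_E$ is the derivative in $K$ along $E$.*

**Lemma 5** *Let $C_0=6(1+\Delta_0^2)$, and for $z\in\mathbb R^n$ define*
$$\mathcal F(z)=\sum_b\Big(\frac{y^T\Pi_bz}{\rho_b}-\frac{d_b\rho_b}{1+\rho_b^2}\Big)^2+\sum_b\big(\|\Pi_bz\|-C_0\rho_b\big)_+^2+\|\Pi_{\rm sp}z\|^2 .$$
*Then $\mathcal F(y-g)\le\Gamma\hat r$.*

**Lemma 6** *With $r=\max\{r_n(\Sigma),\sqrt n\}$, we have $\mathbb E\hat r\le Cr\log(en/r)$.*

These lemmas are proved in Appendices B and C.

### A.3. The gradient of the log-likelihood

**Proposition 7** *We have $\|g-y-\nabla\ell(y)\|^2\le\Gamma\,\hat r\log(en/\hat r)$.*

**Proof** Put $z=y-g$, and let $g_b^\perp$ be the component of $\Pi_bg$ orthogonal to $\Pi_by$. Since $\nabla\ell=-\sum_bd_b\Pi_by/(1+\rho_b^2)$, the left side equals the first sum in $\mathcal F(z)$ plus $\sum_b\|g_b^\perp\|^2$. By Lemma 5, only the latter sum remains to be bounded.

On the bottom band $g_b^\perp=0$, because (9) makes $\psi(K,\cdot)$ invariant under rotations of an eigenspace. In general $\|g_b^\perp\|\le\|\Pi_bz\|$. Hence the sparse levels, and the bands with $\|\Pi_bz\|>2C_0\rho_b$, contribute at most $4\mathcal F(z)$ in total.

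Call the remaining bands *regular*. They satisfy
$$\|\Pi_bg\|\le C\rho_b,\qquad\gamma_b:=\|g_b^\perp\|/\rho_b\le2C_0 .$$
We claim that for every dense level and every $0<\gamma\le2C_0$,
$$\sum_{\substack{b\text{ regular in the level}\\ \gamma/2<\gamma_b\le\gamma}}\|g_b^\perp\|^2\le\Gamma\sqrt n,\tag{11}$$
with $\Gamma$ depending neither on the level nor on $\gamma$. The claim suffices. Indeed, since $\sum_b\rho_b^2=n$, the bands with $\gamma_b\le\sqrt{\hat r/n}$ contribute at most $\hat r$. The others fall into $C\log(en/\hat r)$ dyadic ranges of $\gamma$ and at most $\hat r/\sqrt n$ levels.

Fix a level $l$, put $L=e^l$, and work on the span of its eigenvectors. There $K'=(K-k_nI)/L$ has spectrum in $[1,e)$. Define a symmetric operator $P$ on this space by $\langle P,E\rangle=L\,\partial_E\psi$. Lemma 4 gives $\|P\|\le\Gamma n$. Let $\alpha_b^-\le\alpha_b^+$ be the extreme eigenvalues of the compression of $P$ to band $b$.

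Let $\Omega$ be antisymmetric and supported on this space. By (9), $\psi(e^{t\Omega}Ke^{-t\Omega},e^{t\Omega}y)$ is constant in $t$. Differentiating once and twice, and applying Lemma 4, we obtain
$$\langle P,[\Omega,K']\rangle+g^T\Omega y=0,\tag{12}$$
$$\langle P,[\Omega,[\Omega,K']]\rangle+g^T\Omega^2y\le\Gamma\big(n\|[\Omega,K']\|_*^2+\|\Omega y\|^2\big).\tag{13}$$
We use these with $\Omega=uv^T-vu^T$, for two choices of orthonormal $u,v$.

*Rotation within a band.* Take $u=g_b^\perp/\|g_b^\perp\|$ and $v=\Pi_by/\rho_b$. Then $g^T\Omega y=\gamma_b\rho_b^2$. The spectrum of $K'$ on the band has diameter at most $e/M$. Thus $[\Omega,K']$ is supported on the band, has trace zero, and has nuclear norm at most $2e/M$. Subtracting $(\alpha_b^++\alpha_b^-)I/2$ from $P$ in (12) gives
$$\alpha_b^+-\alpha_b^-\ge M\gamma_b\rho_b^2/e.\tag{14}$$

*Rotation between two bands.* Let $b$ and $b'$ be regular, with $j=b-b'\ge2$. Take $u$ in band $b$ and $v$ in band $b'$ to be eigenvectors of the compressions of $P$, with eigenvalues $\alpha_b^-$ and $\alpha_{b'}^+$. Each band is invariant under $K'$. Hence $u^TK'v=0$ and $u^TPK'u=\alpha_b^-\,u^TK'u$, and similarly for $v$. Expanding the double commutator yields
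$$\langle P,[\Omega,[\Omega,K']]\rangle=2(\alpha_{b'}^+-\alpha_b^-)(u^TK'u-v^TK'v).$$
The last factor is at least $j/(2M)$. Also $\|[\Omega,K']\|_*\le Cj/M$, and regularity gives $|g^T\Omega^2y|+\|\Omega y\|^2\le C(\rho_b^2+\rho_{b'}^2)$. So (13) implies, for one variable $\Gamma_1$ of the same type as $\Gamma$,
$$\alpha_{b'}^+-\alpha_b^-\le\Gamma_1\Big(\frac{nj}M+\frac Mj(\rho_b^2+\rho_{b'}^2)\Big).\tag{15}$$

*Telescoping.* Put $J=\lceil24\Gamma_1/\gamma\rceil+1$, and split the bands in (11) into residue classes modulo $J$. Let $b_1<\dots<b_k$ be one class. Since $b_k-b_1\le M$, inequalities (14) and (15) give
$$\begin{aligned}\frac{M\gamma}6\sum_i\rho_{b_i}^2&\le\sum_i(\alpha_{b_i}^+-\alpha_{b_i}^-)=\alpha_{b_k}^+-\alpha_{b_1}^-+\sum_{i<k}(\alpha_{b_i}^+-\alpha_{b_{i+1}}^-)\\&\le\Gamma n+\frac{2\Gamma_1M}J\sum_i\rho_{b_i}^2 .\end{aligned}$$
The last coefficient is at most $M\gamma/12$, so $\gamma\sum_i\rho_{b_i}^2\le\Gamma\sqrt n$. There are $J\le\Gamma/\gamma$ classes, and $\|g_b^\perp\|^2\le\gamma^2\rho_b^2$. This proves (11). ■

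### A.4. End of the proof

The function $u\mapsto u\log(en/u)$ increases on $[1,n]$, so $\hat r\log(en/\hat r)\le(\hat r+r)\log(en/r)$. Lemma 6, Proposition 7 and Hölder's inequality then give
$$\big(\mathbb E_y\|g-y-\nabla\ell(y)\|^{3/2}\big)^{2/3}\le C\sqrt r\,\log(en/r).$$

Let $y(t)$ be the shortest unit-speed arc from $y_1$ to $y_0$ on the sphere of radius $\sqrt n$. By (7) its length is at most $C$. Since $\dot y\perp y$,
$$\frac d{dt}\big[\psi(K,y(t))-\ell(y(t))\big]=\dot y^T(g-y-\nabla\ell).$$
Under $\mathbb P_{y(t)}$, the law of the vector $g-y-\nabla\ell$ is invariant under orthogonal maps fixing $y(t)$. The derivative therefore has $L^{3/2}$ norm at most $C\sqrt{r/n}\log(en/r)$.

By (7) and (10), the density of $Q_i$ with respect to the law of $K$ under $\mathbb P_{y(t)}$ has bounded $L^3$ norm. So the same bound holds in $L^1(Q_i)$, and we may integrate it along the arc.

On the segment from $y_1$ to $y_1'$, formula (10) bounds the $L^2$ norm of each unit directional derivative of $\psi$ by $\Delta_0$. The same change of measure gives
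$$\mathbb E_{Q_i}|\psi(K,y_1')-\psi(K,y_1)|\le C/\sqrt n .$$
This proves (5).

Let $f_i$ be the density of $Q_i$. The regret is the integral of $|\pi_0f_0-\pi_1f_1|$ over the set where BDA and the oracle disagree. On this set $|W^\star|\le|W^{\rm BDA}-W^\star|$. Everywhere, $|\pi_0f_0-\pi_1f_1|\le(\pi_0f_0+\pi_1f_1)|W^\star|$. Hence (5) implies (6). ■

## Appendix B. Proof of Lemma 4

**Step 1: groups of features.** If $p<6n$, put $K_0=K$ and $s_*=\theta=0$.

Otherwise, split the features, in decreasing order of variance, into consecutive groups $a=0,\dots,\bar a$ with $\bar a\ge1$. Their sizes are $q_a=2^{a+1}n$ for $a<\bar a$, and $2^{\bar a+1}n\le q_{\bar a}<3\cdot2^{\bar a+1}n$. Write $V_a,Z_a,m_a$ for the corresponding parts of $V,Z,m$. Then $K=\sum_aK_a$, where the Gram matrices $K_a$ of the groups are independent. Let $\underline\tau_a$ be the least variance in group $a$, and put
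$$s_*=\sum_{j>2n}\tau_j,\qquad\theta^2=n\sum_aq_a\underline\tau_a^2,\qquad\omega_a=\frac{nq_a\underline\tau_a^2}{\theta^2}.$$
The weights $\omega_a$ sum to one.

Since $q_a\le6q_{a-1}$, we have $n\sum_{j>2n}\tau_j^2\le6\theta^2$. Also $n\tau_{2n}\le\theta$. Let $\Xi_*=K-K_0-s_*I$. Apply Bernstein's inequality on a $1/4$-net of the sphere to its pure noise part. The terms containing $m$ are at most $Cun\tau_{2n}$ outside probability $e^{-un}$. Together these give
$$\mathbb P(\|\Xi_*\|>Cu\theta)\le Ce^{-un},\qquad u\ge1.\tag{16}$$
For $p<6n$ we have $\Xi_*=0$. In both cases we define
$$s=\min(k_n,s_*)-\theta .$$

**Step 2: reduction to a curved path.** Fix $K$, and hence $s$. For symmetric $S$, put
$$A_t=I+tS,\qquad\tilde K=K-sI,\qquad K(t)=sI+A_t\tilde KA_t .$$
We will prove that at $t=0$, with $\Gamma$ not depending on $S$ or $h$,
$$\Big|\frac d{dt}\psi(K(t),y)\Big|\le\Gamma n\|S\|_*,\qquad\frac{d^2}{dt^2}\psi(K(t),y+th)\ge-\Gamma\big(n\|S\|_*^2+\|h\|^2\big).\tag{17}$$

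To see that this suffices, take $S=\int_0^\infty e^{-u\tilde K}Ee^{-u\tilde K}\,du$. Then $\|S\|_*\le\|E\|_*/(2L)$ and $K(t)=K+tE+t^2S\tilde KS$. The first assertion of the lemma follows.

In the eigenbasis, $S_{ij}=E_{ij}/(k_i+k_j-2s)$, so $\|S\tilde KS\|_*=\|\tilde K^{1/2}S\|_F^2\le\|E\|_*^2/L$. The second derivative along $K(t)$ differs from the one along $K+tE$ by $2\partial_{S\tilde KS}\psi$. The first assertion bounds this difference, and the second assertion follows.

**Step 3: one group.** Let $B(t)$ be a smooth matrix path with $B(0)=I$. By (8),
$$\frac{f(BKB^T,y+th)}{f(K,y)}=\mathbb E\big[e^{\Theta(t)-\Theta(0)}\mid K\big],\qquad\Theta(t)=\nu\log\det B-\tfrac12\|BV-(y+th)m^T\|_F^2 .$$
At $t=0$, the logarithm of the left side has first derivative $\mathbb E[\Theta'\mid K]$ and second derivative at least $\mathbb E[\Theta''\mid K]$. With $H=\nu I-VZ^T$,
$$\Theta'=\operatorname{tr}(\dot BH)+h^TZm,\qquad\Theta''=\operatorname{tr}(\ddot BH)-\nu\operatorname{tr}\dot B^2-\|\dot BV-hm^T\|_F^2.\tag{18}$$
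If $p<6n$, then $s=0$, and (G1) gives $\|H\|+\|V\|^2\le\Gamma n$. Taking $B=A_t$ proves (17) in this case.

**Step 4: distributing the motion among groups.** Let $p\ge6n$ and $\Xi=\sum_{a\ge1}K_a-sI$. Since $k_n\ge s_*-\|\Xi_*\|$, inequality (16) gives $\|\Xi\|\le\Gamma\theta$. Define
$$D_t=A_t\Xi A_t-\Xi,\qquad K_0(t)=A_tK_0A_t+\omega_0D_t,\qquad K_a(t)=K_a+\omega_aD_t\quad(a\ge1).$$
Then $\sum_aK_a(t)=K(t)$. Moreover, $\|\dot D\|_*\le\Gamma\theta\|S\|_*$ and $\|\ddot D\|_*\le\Gamma\theta\|S\|_*^2$.

The map $(K_a)_{a\ge1}\mapsto(K_a(t))_{a\ge1}$ is affine. If $\beta_i$ are the eigenvalues of $S$, Sylvester's determinant identity shows that its Jacobian is
$$\mathcal J(t)=\prod_{i\le j}\Big(1+(1-\omega_0)\big(t(\beta_i+\beta_j)+t^2\beta_i\beta_j\big)\Big).$$
At zero, $|(\log\mathcal J)'|\le Cn\|S\|_*$ and $|(\log\mathcal J)''|\le Cn\|S\|_*^2$.

Let $f_a$ be the density (8) of group $a$, extended by zero outside the positive definite cone. A change of variables in the convolution gives
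$$f(K(t),y+th)=\int\mathcal J(t)\prod_af_a(K_a(t),y+th)\,dK_1\cdots dK_{\bar a},\qquad K_0=K-\sum_{a\ge1}K_a .$$

We may differentiate twice under this integral. Indeed, take $X=[K_a^{1/2},0]$ in (8). The first two derivatives of $K_a^{1/2}$ grow at most like $\lambda_{\min}(K_a)^{-3/2}$, while the determinant has exponent at least $(n-1)/2$. So $f_a$ is $C^2$, and the integrand is supported in a fixed compact set for small $t$.

For small $t$ we have $K_a(t)=B_aK_aB_a^T$, where
$$B_0=\big(I+\omega_0D_t(A_tK_0A_t)^{-1}\big)^{1/2}A_t,\qquad B_a=(I+\omega_aD_tK_a^{-1})^{1/2}\quad(a\ge1).$$
The square roots are defined by their power series. Let $\Theta_a$ and $H_a$ be the quantities of Step 3 for group $a$, and put $\Theta_{\rm tot}=\log\mathcal J+\sum_a\Theta_a$. Applying Step 3 inside the convolution shows that $\psi(K(t),y+th)$ has first derivative $\mathbb E[\Theta_{\rm tot}'\mid K]$ and second derivative at least $\mathbb E[\Theta_{\rm tot}''\mid K]$.

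**Step 5: estimates.** Projecting out the direction $m_a$ shows that $K_a/\underline\tau_a$ dominates a standard Wishart matrix with $q_a-1$ degrees of freedom. So (G1) and (G2) give, with moment bounds uniform in $a$,
$$\|V_a\|^2\le\Gamma_aq_a,\qquad\|H_a\|\le\Gamma_a\sqrt{nq_a},\qquad\omega_a\theta\|K_a^{-1}\|\le\Gamma_a\sqrt{n\omega_a/q_a}.\tag{19}$$

For $a=0$, these bounds imply $\|\dot B_0\|_*\le\Gamma\|S\|_*$ and $\|\ddot B_0\|_*\le\Gamma\|S\|_*^2$. Since $q_0=2n$, this group contributes terms of the size allowed in (17).

For $a\ge1$,
$$\dot B_a=\tfrac12\omega_a\dot DK_a^{-1},\qquad\ddot B_a=\tfrac12\omega_a\ddot DK_a^{-1}-\dot B_a^2 .$$
By (19), the terms of (18) that are quadratic in $(\dot B_a,h)$ are at most $\Gamma_an\omega_a\|S\|_*^2+2\|h\|^2\|m_a\|^2$ in absolute value. Their sum over $a$ is again of the allowed size.

The remaining terms sum to $\frac12\langle\dot D,Y\rangle$ in the first derivative, where $h=0$, and to $\frac12\langle\ddot D,Y\rangle$ in the second. Here $Y=\sum_{a\ge1}Y_a$, and $Y_a$ is the symmetric part of $\omega_aK_a^{-1}H_a$. It remains to prove that $\|Y\|\le\Gamma n/\theta$.

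The $Y_a$ are independent, and (19) gives $\sum_a\|Y_a\|^2\le\Gamma n^2/\theta^2$. They are centered, because $\mathbb E[Y_a\mid K_a]=2\omega_a\nabla_K\log f_a$ by Step 3, and $\int\nabla_Kf_a=0$. Each of their laws is invariant under conjugation by orthogonal maps fixing $y$.

By symmetrization, it is enough to bound the moments of $\|\sum_a\varepsilon_aR_aY_aR_a^T\|$. Here the $\varepsilon_a$ are independent signs, and the $R_a$ are independent Haar orthogonal maps fixing $y$. Condition on the $Y_a$, and let $\bar Y_a$ be the mean of $R_aY_aR_a^T$.

For a fixed unit vector $v$, concentration on the sphere shows that $v^T(R_aY_aR_a^T-\bar Y_a)v$ is sub-Gaussian with variance parameter $C\|Y_a\|^2/n$. A union bound over a $1/4$-net gives
$$\Big\|\sum_a\varepsilon_a(R_aY_aR_a^T-\bar Y_a)\Big\|\le\Gamma\Big(\sum_a\|Y_a\|^2\Big)^{1/2}.$$
Each $\bar Y_a$ acts as a scalar on the line through $y$ and on $y^\perp$. Khintchine's inequality therefore gives the same bound for $\sum_a\varepsilon_a\bar Y_a$. This proves (17). ■

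## Appendix C. Proofs of Lemmas 5 and 6

### C.1. Proof of Lemma 5

By (9) we may take $y$ uniform on the sphere of radius $\sqrt n$. Let $U$ be independent and uniform on $[-1,1]$, and put $\tilde y=(1+U/\sqrt n)y$. Denote the resulting law of $(V,\tilde y)$ by $\mathbb S$. With $\sigma_*^2=1/(1+\|m\|^2)$, define $\zeta$ by
$$\tilde y=\sigma_*^2Vm+\sigma_*\zeta .$$
By (10), $\mathbb E_{\mathbb S}[\zeta/\sigma_*\mid K,y]=y-g$. Since $\mathcal F$ is convex, it suffices to bound the moments of $\mathcal F(\zeta/\sigma_*)/\hat r$ under $\mathbb S$.

Let $\mathbb G$ be the law under which $\tilde y\sim\mathcal N(0,I_n)$ and $V=\tilde ym^T+Z$. We keep the relation $y=\sqrt n\,\tilde y/\|\tilde y\|$. Under $\mathbb G$, the vector $\zeta$ is standard Gaussian and independent of $V$.

The law $\mathbb S$ is supported on the event $\mathcal A=\{|\,\|\tilde y\|-\sqrt n\,|\le1\}$. On this range the $\chi_n$ density is bounded below, and $\|y-\tilde y\|\le1$. Hence $\mathbb E_{\mathbb G}(d\mathbb S/d\mathbb G)^2\le C$. By the Cauchy–Schwarz inequality, we may work under $\mathbb G$ on the event $\mathcal A$.

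Condition on $V$ and fix a band. Write $d=d_b$, $\rho=\rho_b$, $\tilde\rho=\|\Pi_b\tilde y\|$, $\zeta_b=\Pi_b\zeta$ and $w=\sigma_*^2\Pi_bVm$. On $\mathcal A$ we have $|\tilde\rho/\rho-1|\le n^{-1/2}$. By Gaussian tail bounds and Anderson's inequality, the event
$$\|\zeta_b\|\le2\sqrt d,\qquad\tilde\rho\ge\sigma_*\sqrt d/2\tag{20}$$
fails with probability at most $2e^{-cd}$. When it fails, the band contributes at most $C(d+\|\zeta_b\|)^2$ to the two sums in $\mathcal F$. This part therefore has bounded moments.

On (20), the band's term in the second sum vanishes. For the first sum,
$$\frac{y^T\zeta_b}{\sigma_*\rho}=\frac d{\tilde\rho}+\frac{\|\zeta_b\|^2-d}{\tilde\rho}+\frac{w^T\zeta}{\sigma_*\tilde\rho}.$$
Here $\|w\|\le5\tilde\rho$ and $|d/\tilde\rho-d\rho/(1+\rho^2)|\le C$. The band's term is therefore at most
$$C\Big(1+\frac{|\,\|\zeta_b\|^2-d\,|}{\sqrt d}+\frac{|w^T\zeta|}{\|w\|}\Big)^2,$$
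with $0/0=0$. This also has bounded conditional moments.

There are at most $2\hat r$ bands, and $\Pi_{\rm sp}$ has rank at most $\hat r$. Minkowski's inequality, applied conditionally on $V$, completes the proof. ■

### C.2. Proof of Lemma 6

We may assume $r\le n/2$, since $\hat r\le n$. Use the notation of Appendix B, and put
$$L=k_n-s=(k_n-s_*)_++\theta .$$
Let $N$ be the number of indices with $0<k_j-k_n\le(r/n)^2L$. We first show that $\mathbb EN\le Cr$.

If $p<n$, then $L=0$ and $N=0$. Otherwise, condition on $k_n$ and on the eigenvectors $u_j$. The other eigenvalues then have density proportional to $f(K,y)\prod_{i<j}(k_i-k_j)$, which vanishes on the boundary of the ordered region. Integration by parts against the bounded Lipschitz field $v_j=\min\{k_j-k_n,(r/n)^2L\}$ gives
$$\mathbb E\Big[\sum_{j<n}\frac{\partial v_j}{\partial k_j}+\sum_{i<j}\frac{v_i-v_j}{k_i-k_j}+\partial_E\psi\Big]=0,\qquad E=\sum_jv_ju_ju_j^T .$$
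The first sum is nonnegative, and the second is at least $N(N+1)/2$. By Lemma 4, $|\partial_E\psi|\le\Gamma r^2$. Hence $\mathbb EN^2\le Cr^2$.

Next let $k_j^0$ be the ordered eigenvalues of $K_0$, and put $j_0=\min(p,n-\lceil r\rceil)$. Outside an event of probability $Ce^{-\sqrt n}$,
$$\|\Xi_*\|\le C\theta,\qquad c\,\tau_jr^2/n\le k_j^0\le Cn\tau_j\quad(j\le j_0).\tag{21}$$
The first bound is (16). The upper bound on $k_j^0$ follows from the min–max principle and (G1). For the lower bound, $k_j^0/\tau_j$ is at least the squared least singular value of the first $j_0$ columns of $V$. Project these columns onto $y^\perp$, complete them to an $(n-1)\times(n-\lceil r\rceil)$ standard Gaussian matrix, and apply (G2) with $u=e$.

On (21), Weyl's inequality gives $|(k_j-k_n)-k_j^0|\le C_1L$ for a constant $C_1$. The function $\min(\cdot,\sqrt n)$ is subadditive, so we may count the following contributions to $\hat r$ separately.

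- The $N$ indices above, and the indices $j>j_0$ with $k_j>k_n$, contribute at most $N+\lceil r\rceil$.
- The differences $k_j-k_n$ in $((r/n)^2L,\,2C_1L]$ occupy at most $C\log(en/r)$ levels. They contribute at most $C\sqrt n\log(en/r)$.
- Every other positive difference is within a factor 2 of $k_j^0$. By (21), the indices of one population level then occupy at most $C\log(en/r)$ sample levels. Together they contribute at most $Cr_n(\Sigma)\log(en/r)$.

The exceptional event contributes at most $Cne^{-\sqrt n}$ to the expectation. ■

## Appendix D. Proof of Theorem 2

All constants in this appendix are absolute. Let $\Sigma=\Sigma_q$ and $\delta=C_\star/\sqrt n$, so that $\tau_j=e^{-j\delta}$. Put $v=4/n$ and
$$\mu_0=-\mu_1=\tfrac12\Sigma^{1/2}m,\qquad m_j=\sqrt v\,\beta_j .$$
The $\beta_j$ are independent and equal $0,1,-1$ with probabilities $1-\alpha,\alpha/2,\alpha/2$. The number $\alpha\le1/2$ will be chosen at the end, and $c,C$ do not depend on it. Always $\Delta^2\le4q/n\le1$. We bound the regret averaged over this prior.

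**Step 1: every classifier has error at least $1/2-C\alpha\sqrt{q/n}$.** A sufficient statistic for the training sample is
$$\hat m=\Sigma^{-1/2}(\bar x_0-\bar x_1)=m+\sqrt v\,\xi,\qquad\xi\sim\mathcal N(0,I_q).$$
Let $p_\pm$ be the posterior mixtures of the densities of $\mathcal N(\pm m/2,I_q)$. Let $m,m'$ be two conditionally independent posterior draws. The Cauchy–Schwarz inequality against the standard Gaussian density gives
$$\|p_+-p_-\|_1^2\le4\,\mathbb E[\sinh(m^Tm'/4)\mid\hat m].$$

The marginal density of $\hat m_j/\sqrt v$ is at least $1-\alpha$ times the standard Gaussian density. It follows that
$$0\le\mathbb E\beta_j\beta_j'=\mathbb E\big(\mathbb E[\beta_j\mid\hat m]\big)^2\le\frac{\alpha^2\sinh1}{1-\alpha}\le3\alpha^2 .$$
The products $\beta_j\beta_j'$ are independent and take values in $\{0,\pm1\}$. Hence
$$\mathbb E\sinh\Big(\frac1n\sum_j\beta_j\beta_j'\Big)\le3\alpha^2q\sinh(1/n)\,e^{q/n}.$$
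The Bayes error is $\frac12-\frac14\mathbb E\|p_+-p_-\|_1$, which proves the claim.

**Step 2: narrow spectral windows retain individual coordinates.** Write $\hat\Sigma=\Sigma^{1/2}G^TG\Sigma^{1/2}/(n-2)$, with $G$ an $(n-2)\times q$ standard Gaussian matrix. Let $(s_i,u_i)$ be its eigenpairs, and put $\omega=\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}\|$. By (G2), $\mathbb E\omega^2\le C$. By (G1), the event $\mathcal G=\{\Sigma/4\preceq\hat\Sigma\preceq4\Sigma\}$ fails with probability at most $2e^{-cn}$.

For $b\in\mathbb Z$, define
$$\chi_b(t)=(1-|t/\delta-b|)_+,\qquad F_b=\chi_b(\log\hat\Sigma),\qquad N_b=\operatorname{tr}F_b .$$
These functions satisfy $\sum_b\chi_b=1$, $\sum_b\chi_b^2\ge1/2$ and
$$\sum_b(\chi_b(t)-\chi_b(t'))^2\le2\min\{1,(t-t')^2/\delta^2\}.$$

Multiplying $\Sigma$ by $e^{-\delta}$ replaces the variances $\tau_1,\dots,\tau_q$ by $\tau_2,\dots,\tau_{q+1}$. In the law of $G\Sigma G^T$, this removes one positive rank-one term and adds another. By interlacing, the expected number of $\log s_i$ in any interval of length $\delta$ is at most one. Thus $\mathbb EN_b\le2$, and $\sum_b(\mathbb EN_b)^2\le2q$.

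We now apply the Gaussian Poincaré inequality in $G$. First, $\sum_b\|\nabla N_b\|^2\le C\omega q/C_\star^2$. For $C_\star\ge1$, this gives $\sum_b\mathbb EN_b^2\le Cq$.

Second, with $u_i,u_j$ held fixed, $\|\nabla(u_i^T\hat\Sigma u_j)\|^2\le4\omega s_is_j/(n-2)$. Use the divided-difference formula for the derivative of a matrix function, together with $s_is_j/(s_i-s_j)^2\le\log^{-2}(s_i/s_j)$. We obtain
$$\sum_b\mathbb E\|F_b-\mathbb EF_b\|_F^2\le\frac C{C_\star^2}\,\mathbb E[\omega\mathcal M],\qquad\mathcal M=\sum_{i,j}\min\Big\{1,\frac{\delta^2}{\log^2(s_i/s_j)}\Big\}.$$
Inserting the partition of unity gives
$$\mathcal M\le C\sum_{b,b'}\frac{N_bN_{b'}}{1+(b-b')^2}\le C\sum_bN_b^2 .$$
Since also $\mathcal M\le q^2$, splitting on $\mathcal G$ gives $\mathbb E[\omega\mathcal M]\le Cq$. Fix $C_\star$ so large that the total variance above is at most $q/4$. Then $\sum_b\|\mathbb EF_b\|_F^2\ge q/4$.

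By symmetry under sign changes of the coordinates, each $\mathbb EF_b$ is diagonal. Its entries $a_{bj}$ are nonnegative, and $\sum_ba_{bj}=1$. Let $b(j)$ maximize $a_{bj}$ over $b$. Then $\sum_ja_{b(j)j}\ge q/4$, and hence
$$\sum_ja_{b(j)j}^2\ge q/16.\tag{22}$$

**Step 3: an invariant rule that knows the support of $m$.** Put
$$F=\phi(\log\hat\Sigma),\qquad\phi=\max_{j:\beta_j\ne0}\chi_{b(j)},\qquad\varpi=v\alpha q,$$
with $\phi=0$ if the support is empty. Let $\xi_0$ be an independent standard Gaussian variable. Choose $\mathcal C_0$ when
$$\Big(x-\frac{\bar x_0+\bar x_1}2\Big)^T\hat\Sigma^{-1}F(\bar x_0-\bar x_1)+\sqrt\varpi\,\xi_0>0 .$$
For each fixed $m$ this rule is invariant, so its error is at least $\epsilon^\star$. Its average probability of success is
$$\mathbb E\,\Phi(T),\qquad T=\frac{m^TQ\hat m}{2\sqrt{\varpi+(1+1/n)\|Q\hat m\|^2}},\qquad Q=\Sigma^{1/2}\hat\Sigma^{-1}F\Sigma^{1/2}.$$

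Replace $Q$ by zero outside $\mathcal G$. This changes the expectation by at most $2e^{-cn}$. On $\mathcal G$ we have $0\preceq Q\preceq4I$ and $\operatorname{tr}Q\le4\operatorname{tr}F$. The Cauchy–Schwarz inequality gives $F_{jj}^2\le(\hat\Sigma^{-1}F)_{jj}\hat\Sigma_{jj}$, so $Q_{jj}\ge F_{jj}^2/4$ on $\mathcal G$.

The matrix $Q$ does not depend on the signs of the $\beta_j$, and $F\succeq F_{b(j)}$ whenever $\beta_j\ne0$. Also $\mathbb E\operatorname{tr}F\le2\alpha q$. For $\alpha q\ge1$ and large $n$, these facts and (22) give
$$\mathbb E\,m^TQm\ge\varpi/100,\qquad\mathbb E(m^TQm)^2\le32\varpi^2,\qquad\mathbb E\|Q\hat m\|^2\le64\varpi .$$

Write $T=T_1+T_2$, with numerators $m^TQm$ and $\sqrt v\,m^TQ\xi$ respectively. Then $T_1\ge0$ and $\mathbb E|T_2|\le C\sqrt v$. By the Paley–Zygmund and Markov inequalities, $T_1\ge c\sqrt\varpi$ with probability at least $c$. Since $\Phi$ is Lipschitz and $\varpi\le1$,
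$$\mathbb E\,\epsilon^\star\le\frac12-c\sqrt{\alpha q/n}+\frac C{\sqrt n}.$$

**Step 4: conclusion.** By Steps 1 and 3, every classifier has average regret at least
$$(c\sqrt\alpha-C\alpha)\sqrt{q/n}-C/\sqrt n .$$
Choosing first $\alpha$ small and then $q_\star$ large proves the first assertion.

For $p>q$, append coordinates with mean zero and variance $\sigma^2$. Step 1 is unchanged. As $\sigma\to0$, the laws $Q_0,Q_1$ converge weakly to those of the $q$-dimensional problem. Total variation distance is lower semicontinuous under weak convergence. Hence $\limsup_{\sigma\to0}\epsilon^\star$ is at most the oracle error in dimension $q$, for each of the finitely many values of $m$. The second assertion follows after halving $c_\star$. ■
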